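\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Pointwise Penalties Give Stochastic ADMM the Optimal $O(1/K^2)$ Rate\\ for Box-Constrained Convex Problems with Bounded Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize $f+g$ over a box in $L^2$ of a probability space. Here $f$ is convex, smooth and accessed through stochastic gradients of bounded variance, and $g$ is closed and convex. With scalar penalties, the alternating direction method of multipliers (ADMM) has worst-case rate $1/K$. We show that a penalty which varies from point to point squares this rate. Suppose that weighted proximal maps of $g$ are available, that the multiplier of the box constraint is essentially bounded, and that bounds on the problem constants are known. Then, with growing batches, the expected objective error and $L^1$ constraint violation are $O(1/K^2)$. The bound is independent of the dimension and needs neither strong convexity nor strict complementarity. With $r$ penalty functions the rate is $K^{-2+2^{1-r}}$, so about $\log_2\log K$ of them suffice. For a multiplier in $L^q$, $2\le q<\infty$, and violation measured in the dual norm, the rate is $K^{-2+2/q}$. On $L^2(0,1)$ these rates are optimal, up to absolute constants, among all randomized methods that access $g$ by proximal steps in adaptively chosen metrics, diagonal or not. We apply the method to elliptic optimal control with random coefficients and prove a large-deviation bound.
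\end{abstract}

\section{Introduction}

Let $D$ be a probability space such that $U=L^2(D)$ is separable. This paper concerns the problem
\begin{equation}\label{eq:problem}
J^*=\min_{u\in U_{ad}} J(u),\qquad J=f+g,\qquad U_{ad}=\{u\in U:\ |u|\le 1\text{ a.e.}\}.
\end{equation}
The functional $f(u)=\E[F(u,\xi)]$ is convex and smooth, and only samples $\nabla F(u,\xi)$ of its gradient are available. The functional $g$ is proper, lower semicontinuous and convex, and need not be separable. Other constant bounds and other finite measures reduce to \eqref{eq:problem} by a shift and a rescaling. A finite set $D$ gives problems in $\mathbb R^n$, including linear programs with bounded variables.

In PDE-constrained optimization under uncertainty, $f$ is an expected tracking cost and $g$ is a regularizer. The proximal map of $g$ is often much cheaper than its constrained version. For the Dirichlet energy, for example, the first is a linear elliptic equation and the second is a double obstacle problem.

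\subsection{Motivation}

With the constrained proximal map, accelerated stochastic approximation \cite{GL,Lan} with minibatches reaches accuracy $\epsilon$ in $O(\epsilon^{-1/2})$ steps and $O(\epsilon^{-2})$ samples. Deng, Song, Wang and Yang \cite{DSWY} avoid that map by applying a stochastic ADMM to
\[
\min_{u\in U_{ad},\,z\in U} f(u)+g(z)\quad\text{subject to}\quad u=z.
\]
They obtain the rate $O(1/K^2)$ when $f$ is strongly convex and $O(1/K)$ otherwise, and they note that the latter matches a known lower bound for ADMM-type methods. Separating $g$ from the constraint thus appears to raise the number of steps from $\epsilon^{-1/2}$ to $\epsilon^{-1}$. We ask whether this loss is necessary.

The known lower bound concerns a scalar penalty. For a box, the $u$-subproblem remains pointwise if the penalty is a positive function $w$ on $D$. Write $\|v\|_w^2=\int_D wv^2$. When $f=0$, the usual estimate for ADMM started from $u_0$ and the zero multiplier has the form
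\begin{equation}\label{eq:usual}
\frac1K\left(\|u_0-u^*\|_w^2+\|\nu^*\|_{1/w}^2\right),
\end{equation}
where $u^*$ is a solution and $\nu^*$ is the multiplier of the box constraint. So $w$ should be large where the constraint is active and small elsewhere. The active set is unknown, and without strict complementarity it cannot be identified reliably.

We add the barrier $-\mu\int_D\log(1-u^2)$ to the $u$-subproblem. The basic ADMM inequality then also controls $\int_D(u-u^*)^2/(1-u^2)$ at the averaged iterate $u$. Suppose that $\nu^*$ is bounded and that $u$ has accuracy $\mu$. Restarting from $u$ with $w=\sqrt\mu/(1-u^2)$ makes both norms in \eqref{eq:usual} of squared size $O(\sqrt\mu)$. Hence $O(\mu^{-1/2})$ further steps halve the error. This penalty is comparable to the \emph{square root} of the Hessian of the barrier term.

\subsection{Algorithmic framework}

Let $G_m(u)$ denote the average of $m$ fresh independent samples of $\nabla F(u,\xi)$, and let $\varrho^2$ bound the variance of one sample. The method is Algorithm~\ref{alg}.

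\begin{algorithm}[ht]
\caption{Stochastic ADMM with pointwise penalties}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} numbers $M=\mu_0\ge\mu_1\ge\dots\ge\mu_r>0$.
\STATE \textbf{Initialization:} with $m=1+\lfloor\varrho^2/M^2\rfloor$, set $\hat u=0$ and $\hat z=\argmin_{z}\{g(z)+\ip{G_m(0)}{z}+\frac M2\|z\|^2\}$.
\FOR{each $j=1,\dots,r$ with $\mu_j<M$}
\STATE Set $\rho=\sqrt{M\mu_{j-1}}$, \ $T=\lceil16\rho/\mu_j\rceil$, \ $m=1+\lfloor\varrho^2/(\rho\mu_j)\rfloor$, \ $\theta_k=M/\rho+k$.
\STATE Set $u_0=v_0=\hat u$, \ $z_0=\hat z$, \ $\lambda_0=G_m(u_0)$, \ $w=\rho/(1-u_0^2)$.
\FOR{$k=0,\dots,T-1$}
\STATE With $y_k=(\theta_ku_k+v_k)/\theta_{k+1}$ and $G^k=G_m(y_k)$, compute
\begin{align*}
s_{k+1}&=\argmin_{z\in U}\Big\{g(z)+\ip{\lambda_k}{z}+\tfrac12\|z-v_k\|_w^2\Big\},\\
v_{k+1}&=\argmin_{v\in U_{ad}}\Big\{\ip{G^k-\lambda_k}{v}+\tfrac12\|v-s_{k+1}\|_w^2+\rho\|v-v_k\|^2-\mu_j\!\int_D\log(1-v^2)\Big\},\\
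\lambda_{k+1}&=\lambda_k-w(v_{k+1}-s_{k+1}),\\
u_{k+1}&=(\theta_ku_k+v_{k+1})/\theta_{k+1},\qquad z_{k+1}=(\theta_kz_k+s_{k+1})/\theta_{k+1}.
\end{align*}
\ENDFOR
\STATE Set $(\hat u,\hat z)=(u_T,z_T)$.
\ENDFOR
\STATE \textbf{Output:} $\hat z$.
\end{algorithmic}
\end{algorithm}

We call one pass of the outer loop a \emph{stage}. At each point of $D$, the value $v_{k+1}$ is the unique root in $(-1,1)$ of a cubic. The functional $g$ enters only through its proximal map in the norm $\|\cdot\|_w$, and $w$ is fixed during a stage. If $g$ is quadratic, possibly with affine constraints, each stage therefore needs one factorization.

\subsection{Related works}

The ergodic $O(1/K)$ rate of ADMM was proved in \cite{HY}, and a stochastic version was introduced in \cite{OHTG}. The accelerated linearized ADMM of \cite{OCLP} improves the contribution of the smooth term to $O(1/K^2)$, while the splitting error stays of order $1/K$. Our extrapolation $y_k$ is the one used in \cite{Lan,OCLP}, and the order of the subproblems follows \cite{DSWY}. Lower bounds of order $1/K$ for unweighted proximal steps are due to Woodworth and Srebro \cite{WS} and to Li and Lin \cite{LL}. Our lower bounds borrow their device of a chain that is uncovered one link at a time, and the idea from \cite{WS} of making the oracle insensitive to small correlations.

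Barriers have been combined with splitting methods in \cite{LMYZ,PG,Val}. Metric selection for ADMM is studied in \cite{GB} under strong convexity and smoothness, and per-constraint penalty adaptation for quadratic programs in \cite{PC}. Xiong and Freund \cite{XF} rescale conic programs by the barrier Hessian at a central point to improve the condition numbers of a primal--dual method. Reweighting also underlies interior-point methods \cite{Ren} and iteratively reweighted least squares \cite{EV}, whose iteration bounds grow with the dimension. We know of no published dimension-free rate of higher polynomial order than $1/K$ for splitting \eqref{eq:problem} with a general $g$ and no growth condition. Our schedule of restarts resembles the doubly exponential schedules of online learning with few switches \cite{CDS}.

\subsection{Our goals}

The first goal is to remove the cost of splitting. When $\nu^*\in L^\infty$ and bounds on the problem constants are known, Theorem~\ref{thm:upper} gives expected accuracy $O(\epsilon)$ with $O(\epsilon^{-1/2})$ weighted proximal steps, $O(\epsilon^{-2})$ samples and $O(\log\log\epsilon^{-1})$ penalty functions. The first two counts are those of accelerated stochastic approximation with the constrained proximal map.

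The second goal is to determine how much any choice of metrics can achieve. For $f=0$, $D=(0,1)$ and the error measure \eqref{eq:err}, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following best worst-case errors after $K$ proximal steps, up to absolute constants.
\begin{center}
\begin{tabular}{lll}
\hline
Metrics allowed & Multiplier & Error\\ \hline
scalar penalties, varying freely & $\|\nu^*\|_\infty\le\Lambda$ & $\Lambda K^{-1}$\\
$r$ metrics and their multiples & $\|\nu^*\|_\infty\le\Lambda$ & $\Lambda K^{-2+2^{1-r}}$\\
unrestricted & $\|\nu^*\|_q\le\Lambda$, \ $2\le q\le\infty$ & $\Lambda K^{-2+2/q}$\\ \hline
\end{tabular}
\end{center}
One update of the penalty already yields $K^{-3/2}$. Non-diagonal metrics bring no further gain, and for a multiplier that is only square integrable no metric improves on $1/K$.

The third goal is to verify the multiplier bound for random elliptic control in dimension at most three, and to bound the large deviations of a feasible output. Unlike \cite{DSWY}, we require $U_{ad}$ to be a box throughout. Our output is a weighted average, and we make no claim about its sparsity.

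\subsection{Organization}

Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:pde} treats the control problem, and Section~\ref{sec:conclusions} concludes.

\section{Convergence analysis}\label{sec:analysis}

\subsection{Preliminaries}

We write $\|\cdot\|_q$ for the norm of $L^q(D)$, put $\|\cdot\|=\|\cdot\|_2$, and let $\Pi$ be the pointwise projection onto $[-1,1]$. Fix $q\in[2,\infty]$ and let $p\in[1,2]$ be its conjugate exponent.

\begin{assumption}\label{as:f}
The functional $f:U\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and convex. For $u\in U_{ad}$,
\[
\E[\nabla F(u,\xi)]=\nabla f(u),\qquad \E\|\nabla F(u,\xi)-\nabla f(u)\|^2\le\varrho^2 .
\]
\end{assumption}

\begin{assumption}\label{as:nu}
There are $u^*\in U_{ad}$ and $\nu^*$ with $\|\nu^*\|_q\le\Lambda$ such that
\[
-\nabla f(u^*)-\nu^*\in\partial g(u^*),\qquad \nu^*u^*=|\nu^*|\quad\text{a.e.}
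\]
\end{assumption}

\begin{remark}
For $q=2$, Assumption~\ref{as:nu} is the usual existence of a KKT point. Neither $u^*$ nor $\nu^*$ has to be unique. Lemma~\ref{lem:multiplier} gives a sufficient condition for $q=\infty$.
\end{remark}

Let $\lambda^*=\nabla f(u^*)+\nu^*$ and define the nonnegative functionals
\[
D_f(u)=f(u)-f(u^*)-\ip{\nabla f(u^*)}{u-u^*},\qquad D_g(z)=g(z)-g(u^*)+\ip{\lambda^*}{z-u^*}.
\]
The Lagrangian gap is
\begin{equation}\label{eq:gap}
\cL(u,z)=f(u)+g(z)-J^*-\ip{\lambda^*}{u-z}=D_f(u)+\ip{\nu^*}{u^*-u}+D_g(z).
\end{equation}
Its three terms are nonnegative for $u\in U_{ad}$. We measure the error of an output $z$ by
\begin{equation}\label{eq:err}
\Err(z)=J(z)-J^*+2\Lambda\|z-\Pi z\|_p .
\end{equation}
By \eqref{eq:gap} and H\"older's inequality,
\begin{equation}\label{eq:holder}
J(z)-J^*=\cL(z,z)\ge\ip{\nu^*}{u^*-z}\ge-\Lambda\|z-\Pi z\|_p .
\end{equation}
Thus $\Err(z)$ bounds both $|J(z)-J^*|$ and $\Lambda\|z-\Pi z\|_p$.

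Given a target $\epsilon>0$, we set
\begin{equation}\label{eq:M}
M=\epsilon\max\{1,\ L/\epsilon,\ (\Lambda/\epsilon)^p\},
\end{equation}
so that $L\le M$ and $\Lambda\le M^{1/p}\epsilon^{1/q}\le M$. We always take $\mu_r=\epsilon$. Smoothness and convexity give
\begin{equation}\label{eq:coco}
\|\nabla f(u)-\nabla f(u^*)\|^2\le 2MD_f(u).
\end{equation}
For $u$ with $|u|<1$ a.e., define
\[
X(u)=\int_D\Big(\frac{1-u^*}{1-u}+\frac{1+u^*}{1+u}\Big)=\int_D\frac{2(1-u^*u)}{1-u^2},\qquad Y(u,z)=\int_D\frac{(u-z)^2}{1-u^2},
\]
and the potential
\[
\cP_\mu(u,z)=\cL(u,z)+\mu X(u)+\tfrac M6Y(u,z).
\]
The functional $X$ is convex and nonnegative. The next lemma bounds the two norms in \eqref{eq:usual}.

\begin{lemma}\label{lem:pointwise}
Under Assumption~\ref{as:nu} and \eqref{eq:M}, every $u$ with $|u|<1$ a.e.\ satisfies
\[
\int_D\frac{(u-u^*)^2}{1-u^2}\le X(u),\qquad \int_D(1-u^2)|\nu^*|^2\le2M\ip{\nu^*}{u^*-u}+M\epsilon .
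\]
\end{lemma}

\begin{proof}
The first bound follows from $(u-u^*)^2\le2-2u^*u$. For the second, on $\{|\nu^*|\le M\}$ we use
\[
(1-u^2)|\nu^*|\le2(1-|u|)|\nu^*|\le2\nu^*(u^*-u).
\]
The set $\{|\nu^*|>M\}$ is null if $q=\infty$. Otherwise it contributes at most $\Lambda^qM^{2-q}\le M\epsilon$.
\end{proof}

Consider stage $j$, and put $t=\theta_0/\theta_T$. The point $u_T$ is a convex combination of points of $U_{ad}$ in which $u_0$ has weight $t$. By concavity,
\begin{equation}\label{eq:slack}
1-u_T^2\ge t(1-u_0^2).
\end{equation}
Since the algorithm starts from $\hat u=0$, both $w$ and $1/w$ are bounded in every stage, and all subproblems are well posed. Define
\[
\zeta_k=\nabla f(y_k)-G^k,\qquad \zeta_{-1}=\nabla f(u_0)-\lambda_0,\qquad \Delta_k=\tfrac12\|v_k-u^*\|^2_{w+2\rho}+\tfrac12\|\lambda_k-\lambda^*\|^2_{1/w}.
\]

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:f} and~\ref{as:nu} and \eqref{eq:M}, the quantities $\mathcal E_k=\cL(u_k,z_k)+\mu_jX(u_k)$ of stage $j$ satisfy
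\[
\theta_{k+1}\mathcal E_{k+1}+\Delta_{k+1}\le\theta_k\mathcal E_k+\Delta_k+2\mu_j+\ip{\zeta_k}{v_k-u^*}+\frac{\|\zeta_k\|^2}{2\rho}.
\]
\end{lemma}

\begin{proof}
Write $v=v_{k+1}$, $s=s_{k+1}$, $d=v-v_k$ and $e=v-s=(\lambda_k-\lambda_{k+1})/w$. The optimality conditions of the two subproblems are
\[
-\lambda_{k+1}-wd\in\partial g(s),\qquad G^k+\frac{2\mu_jv}{1-v^2}=\lambda_{k+1}-2\rho d .
\]
In particular $v/(1-v^2)\in U$. We test the first condition at $u^*$ and multiply the second by $v-u^*$. Since $\int_D2v(v-u^*)/(1-v^2)=X(v)-2$, this gives
\begin{align*}
&g(s)-g(u^*)+\ip{G^k}{v-u^*}-\ip{\lambda^*}{e}+\mu_j(X(v)-2)\\
&\qquad\le\ip{\lambda_{k+1}-\lambda^*}{e}+\ip{wd}{e}+\ip{(w+2\rho)d}{u^*-v}\\
&\qquad=\Delta_k-\Delta_{k+1}-\tfrac12\|d-e\|_w^2-\rho\|d\|^2 .
\end{align*}
Next, $u_{k+1}-y_k=d/\theta_{k+1}$ and $L/\theta_{k+1}\le M/\theta_0=\rho$. Smoothness and convexity of $f$ therefore yield
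\[
\theta_{k+1}f(u_{k+1})\le\theta_kf(u_k)+f(u^*)+\ip{G^k+\zeta_k}{v-u^*}+\tfrac\rho2\|d\|^2 .
\]
By Young's inequality,
\[
\ip{\zeta_k}{v-u^*}\le\ip{\zeta_k}{v_k-u^*}+\frac{\|\zeta_k\|^2}{2\rho}+\tfrac\rho2\|d\|^2 .
\]
The claim follows by adding these estimates and applying the convexity of $g$ and $X$ to the updates of $z_{k+1}$ and $u_{k+1}$.
\end{proof}

\subsection{Convergence rates}

We first show that each stage contracts the normalized potential.

\begin{lemma}\label{lem:stage}
Under Assumptions~\ref{as:f} and~\ref{as:nu} and \eqref{eq:M}, stage $j$ satisfies
\begin{equation}\label{eq:contraction}
\frac{\cP_{\mu_j}(u_T,z_T)}{\mu_j}\le\frac12\,\frac{\cP_{\mu_{j-1}}(u_0,z_0)}{\mu_{j-1}}+3+\frac{\mathcal N_j}{\mu_j},
\end{equation}
where
\[
\mathcal N_j=\frac1{\theta_T}\bigg(\frac{3\|\zeta_{-1}\|^2}{\rho}+\sum_{k=0}^{T-1}\Big(\ip{\zeta_k}{v_k-u^*}+\frac{\|\zeta_k\|^2}{2\rho}\Big)\bigg),\qquad \E\,\mathcal N_j\le\mu_j .
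\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_{j-1}$, and let $\cL_0,X_0,Y_0$ be the values of $\cL,X,Y$ at $(u_0,z_0)$. We have $\rho=\theta_0\mu$ and $t\le\theta_0/T\le\mu_j/(16\mu)$. Put
\[
\delta_k=\frac1M\int_D(1-u_0^2)(\lambda_k-\lambda^*)^2=\frac1{\theta_0}\|\lambda_k-\lambda^*\|^2_{1/w}.
\]
Since $w+2\rho\le3w$, Lemma~\ref{lem:pointwise} gives $\Delta_0\le\theta_0(\frac32\mu X_0+\frac12\delta_0)$. Summing Lemma~\ref{lem:step} and dividing by $\theta_T$, we obtain
\begin{equation}\label{eq:sum}
\mathcal E_T+\tfrac t2\delta_T\le t\big(\cL_0+\tfrac52\mu X_0+\tfrac12\delta_0\big)+2\mu_j+\mathcal N_j-\frac{3t\|\zeta_{-1}\|^2}{M}.
\end{equation}

The multiplier updates telescope to
\[
u_T-z_T=t\Big(u_0-z_0+\frac{(1-u_0^2)(\lambda_0-\lambda_T)}{M}\Big).
\]
Together with \eqref{eq:slack}, this shows that
\begin{equation}\label{eq:Y}
\tfrac M6Y(u_T,z_T)\le\tfrac t2\,(MY_0+\delta_0+\delta_T).
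\end{equation}
Moreover $\lambda_0-\lambda^*=(\nabla f(u_0)-\nabla f(u^*))-\nu^*-\zeta_{-1}$. By \eqref{eq:gap}, \eqref{eq:coco} and Lemma~\ref{lem:pointwise},
\[
\delta_0\le6\cL_0+3\epsilon+3\|\zeta_{-1}\|^2/M .
\]
We add \eqref{eq:sum} and \eqref{eq:Y}. The terms with $\delta_T$ cancel, and the bound on $\delta_0$ gives
\[
\cP_{\mu_j}(u_T,z_T)\le7t\,\cP_\mu(u_0,z_0)+3t\epsilon+2\mu_j+\mathcal N_j .
\]
This implies \eqref{eq:contraction}, because $t\le\mu_j/(16\mu)$ and $\epsilon\le\mu_j\le\mu$.

Finally, $y_k$ and $v_k$ lie in $U_{ad}$ and are determined before $G^k$ is sampled. Hence $\E\ip{\zeta_k}{v_k-u^*}=0$. Also $\E\|\zeta_k\|^2\le\varrho^2/m\le\rho\mu_j$ for $k\ge-1$. As $T\ge16$, we get $\E\,\mathcal N_j\le\mu_j(3+T/2)/T\le\mu_j$.
\end{proof}

It remains to bound the initial potential and to pass from the potential to the error.

\begin{lemma}\label{lem:ends}
Let Assumptions~\ref{as:f} and~\ref{as:nu} and \eqref{eq:M} hold.
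\begin{enumerate}
\item[\rm(a)] The initial pair satisfies $\cP_M(0,\hat z)\le13M+\|\zeta\|^2/M$, where $\zeta=\nabla f(0)-G_m(0)$.
\item[\rm(b)] If $|u|<1$ a.e.\ and $\mu>0$, then $\Err(z)\le21\,\cP_\mu(u,z)+3\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Optimality of $\hat z$ gives $D_g(\hat z)\le\ip{\lambda^*-G_m(0)-M\hat z}{\hat z-u^*}$. Since $\|u^*\|\le1$ and $\|\lambda^*-\nabla f(0)\|\le2M$,
\[
D_g(\hat z)+\tfrac M2\|\hat z-u^*\|^2\le\frac{\|\lambda^*-G_m(0)-Mu^*\|^2}{2M}\le9M+\frac{\|\zeta\|^2}{M}.
\]
Now use $D_f(0)\le M/2$, $\ip{\nu^*}{u^*}\le M$, $X(0)=2$ and $Y(0,\hat z)\le2+2\|\hat z-u^*\|^2$.

(b) Write $Y=Y(u,z)$, so that $\|u-z\|^2\le Y$. Smoothness, \eqref{eq:coco} and Young's inequality give
\begin{equation}\label{eq:Df}
D_f(z)\le2D_f(u)+M\|u-z\|^2 .
\end{equation}
By Lemma~\ref{lem:pointwise},
\[
\ip{\nu^*}{u-z}\le\frac1{2M}\int_D(1-u^2)|\nu^*|^2+\frac M2Y\le\ip{\nu^*}{u^*-u}+\frac\epsilon2+\frac M2Y .
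\]
Inserting both bounds into \eqref{eq:gap}, we find
\[
J(z)-J^*=\cL(z,z)\le2\cL(u,z)+\tfrac32MY+\tfrac\epsilon2 .
\]
Pointwise, we have $|z-\Pi z|\le|u-z|$ and
\[
|z-\Pi z|\le\big(|u-z|-(1-|u|)\big)_+\le\frac{(u-z)^2}{4(1-|u|)}.
\]
Thus $|z-\Pi z|$ and its square, and hence its $p$th power, are at most $(u-z)^2/(1-u^2)$. It follows that
\[
\Lambda\|z-\Pi z\|_p\le(MY)^{1/p}\epsilon^{1/q}\le MY+\epsilon .
\]
Altogether $\Err(z)\le2\cL(u,z)+\frac72MY+\frac52\epsilon$.
\end{proof}

Define
\[
\gamma_j=2-2^{1-j},\qquad\text{so that}\quad\gamma_0=0,\quad\gamma_j=1+\gamma_{j-1}/2 .
\]
For an integer $r\ge1$ we use the schedule
\begin{equation}\label{eq:schedule}
B=(M/\epsilon)^{1/\gamma_r},\qquad \mu_j=\min\{M,\ 4^{r-j}MB^{-\gamma_j}\},\quad j=0,\dots,r .
\end{equation}
It is nonincreasing, with $\mu_0=M$ and $\mu_r=\epsilon$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:nu} hold, let $\epsilon>0$ and $r\ge1$, and run Algorithm~\ref{alg} with \eqref{eq:M} and \eqref{eq:schedule}. Then
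\[
\E\,\Err(\hat z)\le300\,\epsilon .
\]
The algorithm uses at most $r$ penalty functions, $K\le69\,(M/\epsilon)^{1/\gamma_r}$ weighted proximal steps of $g$, and at most $2K+21\varrho^2/\epsilon^2$ stochastic gradients. In particular, for $r=1+\lceil\log_2\log_2(2M/\epsilon)\rceil$,
\begin{equation}\label{eq:K}
K\le98\max\big\{1,\ (L/\epsilon)^{1/2},\ (\Lambda/\epsilon)^{p/2}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ends}(a), the expectation of $\cP_M/M$ is initially at most $14$. Lemma~\ref{lem:stage} preserves this bound, since $14/2+4\le14$. The final pair therefore has $\E\,\cP_\epsilon\le14\epsilon$, and Lemma~\ref{lem:ends}(b) gives the error bound.

The first executed stage has $u_0=0$ and $\rho=M$, so it uses the same penalty as the initialization. In every executed stage,
\[
1\le\rho/\mu_j\le2^{1+j-r}B,\qquad T\le17\rho/\mu_j,\qquad \mu_j\ge4^{r-j}\epsilon .
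\]
Summation gives $K\le1+68B\le69B$. A stage draws $(T+1)m\le2T+18\varrho^2/\mu_j^2$ samples, and the initialization draws at most $1+\varrho^2/\epsilon^2$. This gives the sample count. For the last choice of $r$ we have $B^{2^{1-r}}\le(M/\epsilon)^{2^{1-r}}\le2$. Hence $B^2\le2M/\epsilon$, which proves \eqref{eq:K}.
\end{proof}

For $q=\infty$, the bound \eqref{eq:K} is the rate $O((L+\Lambda)/K^2)$.

\begin{remark}
Consider the linear program $\min\{c^\top x:\ Ax=b,\ \|x\|_\infty\le1\}$ in $\mathbb R^n$, with a dual solution satisfying $\|c-A^\top y^*\|_\infty\le\Lambda$. Take the uniform measure on $n$ points and $f=0$. After $K$ linear solves involving $O(\log\log K)$ different matrices, Theorem~\ref{thm:upper} gives a point with $Ax=b$ and
\[
|c^\top x-c^\top x^*|+\Lambda\sum_i(|x_i|-1)_+=O(n\Lambda/K^2).
\]
The usual Euclidean estimate for ADMM gives $O(n\Lambda/K)$ from the same information.
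\end{remark}

\subsection{Lower complexity bounds}

In this subsection $D=(0,1)$ and $f=0$. A \emph{$K$-step method} makes $K$ queries $(W_i,b_i)$, where $b_i\in U$ and the \emph{metric} $W_i$ is a bounded, self-adjoint, coercive operator on $U$. It receives
\begin{equation}\label{eq:oracle}
\argmin_{z\in U}\big\{g(z)+\tfrac12\ip{W_iz}{z}-\ip{b_i}{z}\big\}
\end{equation}
and the value of $g$ there. The queries and the output $\hat z$ are arbitrary measurable functions of a random seed and the previous answers. Operations involving only the box are thus free. The method \emph{uses at most $r$ metrics} if, whatever the answers, the $W_i$ are positive multiples of at most $r$ operators, which may be chosen adaptively. Methods with scalar penalties, such as that of \cite{DSWY}, have $r=1$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $D=(0,1)$, $f=0$, $\Lambda>0$ and all $K,r\ge1$.
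\begin{enumerate}
\item[\rm(a)] For every $q\in[2,\infty]$ and every $K$-step method, there is a $g$ satisfying Assumptions~\ref{as:f} and~\ref{as:nu} such that $\Err(\hat z)\ge c\Lambda K^{-2+2/q}$ with probability at least $1/2$.
\item[\rm(b)] For $q=\infty$ and every $K$-step method that uses at most $r$ metrics, there is such a $g$ for which $\Err(\hat z)\ge c\Lambda K^{-2+2^{1-r}}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Both parts use one family of linear programs. Its variables form a chain, and neighbors are coupled by the box constraint on small random sets. A metric chosen before such a set is seen cannot give it extra weight.

\paragraph{The instances.}
Fix the following data: disjoint intervals $D_1,\dots,D_n\subset D$, integers $N_k\ge2$, numbers $\Lambda_1>\dots>\Lambda_n>0$, a number $\kappa\in\{0,1\}$, and a subset of $\{0,\dots,n-1\}$ containing $0$, whose elements we call \emph{heads}. Let $\pi(k)$ be the largest head smaller than $k$, and let $a_k=\sqrt{N_k}/8$.

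A \emph{random sign} on a uniform mesh of $D_k$ is a function $\sum_I\pm H_I$ with independent fair signs. Here $H_I$ equals $1$ on the left half of the cell $I$, equals $-1$ on its right half, and vanishes elsewhere. On each $D_k$ we draw three independent objects, with mesh sizes to be fixed later.
\begin{itemize}
\item A set $A_k$. Cut each cell of a uniform mesh of $D_k$ into $N_k$ equal pieces, and select one piece per cell, uniformly and independently.
\item A random sign $\sigma_k'$ on a mesh that refines all these pieces.
\item A random sign $\sigma_k$ on a mesh that refines the half cells of $\sigma'_k$.
\end{itemize}
The set $A_k^+=A_k\cap\{\sigma_k=\sigma_k'\}$ always has measure $|D_k|/(2N_k)$. For $x=(x_0,\dots,x_n)$, let $Zx\in U$ vanish outside $\bigcup_kD_k$, and put
\begin{equation}\label{eq:Z}
Zx=\begin{cases}\frac14(x_{k-1}+x_k)\sigma_k&\text{on }D_k\setminus A_k,\\[2pt]
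a_k(x_{k-1}-x_k)\sigma_k+\kappa x_{\pi(k)}\sigma_k'&\text{on }A_k.\end{cases}
\end{equation}
The map $Z$ is injective, because $\sigma_k\sigma_k'$ takes both signs on $A_k$. Define
\[
\nu^*=\sum_{k=1}^n\Lambda_k\sigma_k\one_{A_k^+},\qquad \varphi_k=a_k\Lambda_k|A_k^+|=\frac{\Lambda_k|D_k|}{16\sqrt{N_k}},
\]
and
\begin{equation}\label{eq:g}
g(Zx)=-\ip{\nu^*}{Zx}-\tfrac12\varphi_nx_n\qquad\text{for }x\ge0,\ x_n\le1,
\end{equation}
with $g=+\infty$ elsewhere. This $g$ is closed and convex. On its domain $g(Zx)=\sum_kc_kx_k$ with nonrandom coefficients, and
\begin{equation}\label{eq:c}
c_n=\frac{\varphi_n}2,\qquad c_k=\varphi_k-\varphi_{k+1}-\kappa\sum_{l:\,\pi(l)=k}\frac{\Lambda_l|D_l|}{2N_l}\quad(1\le k<n).
\end{equation}

\paragraph{The truncated run.}
Assign a level $\ell_i$ to each query, starting from $\ell_0=-1$. If $W_i$ is a multiple of an earlier metric, put $\ell_i=\ell_{i-1}+1$. Otherwise let $\ell_i$ be the smallest head larger than $\ell_{i-1}$. In the \emph{truncated run}, query $i$ is answered by solving \eqref{eq:oracle} under the extra constraints $x_l=0$ for $l>\ell_i$.

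\begin{lemma}\label{lem:hide}
Fix the data and a $K$-step method. Suppose that $c_1,\dots,c_n>0$, and that in every truncated run the levels are defined and $\ell_K\le n-2$. Then there is a realization of $g$ for which, with probability at least $1/2$, the output is outside the domain of $g$ or equals $Zx$ with $x_n\le1/2$.
\end{lemma}

\begin{proof}
For $0\le k<n$, let \emph{layer} $k$ consist of $\sigma_{k+1}$ and all pairs $(A_l,\sigma_l')$ with $\pi(l)=k$. Then $Zx=\sum_{k=0}^nx_k(\phi_k+\psi_{k-1})$, where $\psi_{-1}=\phi_n=0$ and
\begin{align*}
\phi_k&=\sigma_{k+1}\big(\tfrac14\one_{D\setminus A_{k+1}}+a_{k+1}\one_{A_{k+1}}\big)+\kappa\sum_{l:\,\pi(l)=k}\sigma_l'\one_{A_l},\\
\psi_k&=\sigma_{k+1}\big(\tfrac14\one_{D\setminus A_{k+1}}-a_{k+1}\one_{A_{k+1}}\big).
\end{align*}
The functions $\phi_k,\psi_k$ depend only on layers $0,\dots,k$. Say that query $i$ of the truncated run \emph{precedes} layer $k$ if $\ell_{i-1}<k$. By induction on $i$, the list of queries preceding layer $k$ is a function of the seed and of layers $0,\dots,k-1$.

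By the first line of \eqref{eq:Z}, $\sum_kx_k\le C\|Zx\|$ for $x\ge0$, where $C$ depends only on the data. Comparing with $x=0$ in \eqref{eq:oracle} shows that the truncated answer to query $i$ satisfies $\sum_kx_k\le C_i$. Here $C_i<\infty$ depends only on the data and on $(W_i,b_i)$.

Let $\underline c=\min_{k\ge1}c_k$. We claim that the meshes can be chosen so that, with probability at least $1/2$, the truncated run has the following properties for all $0\le k<n$.
\begin{enumerate}
\item[(i)] If query $i$ precedes layer $k$, $\chi\in\{\phi_k,\psi_k\}$, and $\chi'$ is one of the $\phi_j,\psi_j$ with $j<k$, then
\[
|\ip{b_i}{\chi}|+2C_i|\ip{W_i\chi'}{\chi}|\le\underline c/2 .
\]
\item[(ii)] If query $i$ precedes layer $\pi(k+1)$, then $\ip{W_i\phi_k}{\psi_k}\ge0$.
\item[(iii)] The output satisfies $\int_{D_n\setminus A_n}\hat z\sigma_n\le|D_n\setminus A_n|/8$.
\end{enumerate}

We choose the meshes layer by layer. For a random sign $\sigma$ of mesh size $h$ and a fixed $y\in U$, Bessel's inequality gives $\E\ip{y}{\sigma}^2\le h\|y\|^2$. Each inner product in (i) is a finite sum of terms $\ip{y}{\sigma}$, where $\sigma$ belongs to layer $k$ and is independent of $y$. The norms of these $y$, and the $C_i$, are bounded in terms of the data, the seed and the earlier layers. The conditional probability that (i) fails therefore tends to zero as the meshes of layer $k$ are refined. By dominated convergence, so does the unconditional probability. The same argument applies to (iii), since $\ell_K\le n-2$ makes $\hat z$ independent of layer $n-1$.

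For (ii), condition on the seed and the layers before $\pi(k+1)$. This fixes $W=W_i$, with spectrum in some interval $[\underline w,\overline w]\subset(0,\infty)$. Write $A,N,a$ for $A_{k+1},N_{k+1},a_{k+1}$. Let $h_A$ be the mesh size of $A$, and let $I$ run over the cells of $\sigma_{k+1}$, of size $h\le h_A$. With respect to $\sigma_{k+1}$ alone, $\ip{W\phi_k}{\psi_k}$ has mean
\[
\Sigma=\sum_I\ip{WH_I}{H_I}\big(\tfrac1{16}\one_{I\not\subset A}-a^2\one_{I\subset A}\big).
\]
Its variance is $O(\overline w^2h)$, with a constant depending only on the data. Indeed, the part linear in $\sigma_{k+1}$ is covered by the previous estimate, and the off-diagonal quadratic part by
\[
\sum_{I,I'}\ip{WH_I}{H_{I'}}^2\le h\sum_I\|WH_I\|^2\le\overline w^2h .
\]
With respect to $A$, we have
\[
\E\,\Sigma=\Big(\frac1{16}\Big(1-\frac1N\Big)-\frac1{64}\Big)\sum_I\ip{WH_I}{H_I}\ge\frac{\underline w\,|D_{k+1}|}{64}.
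\]
Also $\Sigma$ is a sum of at most $1/h_A$ independent terms of size $O(\overline wh_A)$, so its variance is $O(\overline w^2h_A)$. By Chebyshev's inequality, (ii) fails with conditional probability $O((\overline w/\underline w)^2h_A)$, uniformly in all meshes chosen later. Dominated convergence applies again. There are finitely many conditions, so the claim follows.

Assume (i)--(iii). Let $Zx$ be the truncated answer to query $i$, and put $\ell=\ell_i$. For $l>\ell$, the derivative of the objective in \eqref{eq:oracle} with respect to $x_l$ is
\[
c_l-\ip{b_i}{\phi_l+\psi_{l-1}}+\sum_{j\le\ell}x_j\ip{W_i(\phi_j+\psi_{j-1})}{\phi_l+\psi_{l-1}}.
\]
Query $i$ precedes every layer $k\ge\ell$. So (i) covers all these inner products except $x_\ell\ip{W_i\phi_\ell}{\psi_\ell}$, which occurs for $l=\ell+1$. The covered terms sum to at least $-\underline c$. Let $i'$ be the first query whose metric is proportional to $W_i$. Its level is a head not exceeding $\ell$, so it precedes layer $\pi(\ell+1)$. By (ii), the exceptional term is nonnegative.

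All these derivatives are thus nonnegative, and the truncated answer solves \eqref{eq:oracle} without truncation. Hence the true and truncated runs coincide. If $\hat z=Zx$ with $x\ge0$, then (iii) and \eqref{eq:Z} give $x_n\le1/2$. Finally, Fubini's theorem provides a realization of $g$ for which the probability over the seed is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we verify the hypotheses of Lemma~\ref{lem:hide} and the bound $\|\nu^*\|_q\le\Lambda$. We also exhibit $x^*\ge0$ with $x_n^*=1$ such that $u^*=Zx^*$ lies in $U_{ad}$ and equals $\sigma_k$ on each $A_k^+$. Then \eqref{eq:g} shows that Assumption~\ref{as:nu} holds, and on the domain of $g$,
\[
J(Zx)-J^*=\ip{\nu^*}{u^*-Zx}+\tfrac12\varphi_n(1-x_n).
\]
By \eqref{eq:holder} and Lemma~\ref{lem:hide}, it follows that $\Err(\hat z)\ge\varphi_n/4$ with probability at least $1/2$.

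(a) Take $n=K+1$ and $\kappa=0$, let every index be a head, and put
\[
|D_k|=\frac1n,\qquad N_k=64n^2,\qquad\Lambda_k=\Big(1-\frac k{2n}\Big)(128n^2)^{1/q}\Lambda .
\]
Then $\ell_i=i-1\le n-2$. The $\varphi_k$ are strictly decreasing, so $c_k>0$ for $k\ge1$. The support of $\nu^*$ has measure $1/(128n^2)$, so $\|\nu^*\|_q\le\Lambda$. Since $a_k=n$, the point $x_k^*=2-k/n$ has the required properties. Finally $\varphi_n=\frac12\Lambda(128n^2)^{-1+1/q}$, which proves (a).

(b) Put $T=K+1$ and $S=32T$. If $S^{2^{1-r}}<8$, then $K^{-\gamma_r}\le8K^{-2}$ and (a) suffices. Assume therefore that $S^{2^{1-r}}\ge8$. Take $n=rT$, $\kappa=1$, the heads $0,T,\dots,(r-1)T$, and $\Lambda_k=(1-k/(2n))\Lambda$. For $(j-1)T<k\le jT$, put
\[
|D_k|=d_j:=2^{j-r-1}/T,\qquad N_k=N^{(j)}:=\lceil2S^{\gamma_{j-1}}\rceil .
\]
The intervals have total length less than one, $\|\nu^*\|_\infty\le\Lambda$, and $x^*=(1,\dots,1)$ has the required properties. A run has at most $r$ moves to the next head and at most $K-1$ unit steps. The unit steps never reach another head, so $\ell_K\le(r-1)T+K-1=n-2$.

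If $k\ge1$ is not a head, then $c_k>0$ by \eqref{eq:c}. For $1\le j<r$ we have
\[
N^{(j+1)}\ge S\sqrt{N^{(j)}},\qquad\sqrt{N^{(j+1)}}\le2S^{\gamma_r-1}\le S/4 .
\]
At the head $k=jT$, using $d_{j+1}=2d_j$, we therefore obtain
\[
\varphi_{k+1}+\sum_{l:\,\pi(l)=k}\frac{\Lambda_l|D_l|}{2N_l}<\frac{\Lambda_kd_j}{16N^{(j+1)}}\Big(2\sqrt{N^{(j+1)}}+16T\Big)\le\frac{\Lambda_kd_jS}{16N^{(j+1)}}\le\varphi_k .
\]
So $c_k>0$ there as well. Finally,
\[
\varphi_n=\frac{\Lambda}{64T\sqrt{N^{(r)}}}\ge\frac\Lambda4S^{-\gamma_r},
\]
and $S\le64K$ proves (b).
\end{proof}

\begin{remark}
For $f=0$, Theorem~\ref{thm:upper} matches both parts of Theorem~\ref{thm:lower} up to absolute constants. Small $K$ is covered by the choice $\epsilon=\Lambda$, for which only the initialization is executed. For bounded multipliers, the rate $O(K^{-2})$ is therefore attainable exactly when $K^{2^{1-r}}=O(1)$, that is, when $r\ge\log_2\log K-O(1)$. The lower bounds use arbitrarily fine meshes and make no assertion about a fixed finite dimension.
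\end{remark}

\section{Application to PDE-constrained optimization under uncertainty}\label{sec:pde}

\subsection{Bounded multipliers and feasible controls}

Many regularizers do not increase under truncation. This alone leads to a bounded multiplier, and it allows the output to be made feasible.

\begin{lemma}\label{lem:multiplier}
Let Assumption~\ref{as:f} hold. Suppose that $\|\nabla f(u)\|_\infty\le\Lambda_f$ on $U_{ad}$ and that
\begin{equation}\label{eq:trunc}
g(\Pi z)\le g(z)+\Lambda_g\|z-\Pi z\|_1\qquad\text{for all }z\in U .
\end{equation}
Then Assumption~\ref{as:nu} holds with $q=\infty$ and $\Lambda=\Lambda_f+\Lambda_g$. Moreover, Lemma~\ref{lem:ends}{\rm(b)} holds with $J(\Pi z)-J^*$ in place of $\Err(z)$.
\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, the domain of $g$ meets the weakly compact set $U_{ad}$, so a solution $u^*$ exists. It minimizes $\tilde J=\ip{\nabla f(u^*)}{\cdot}+g$ over $U_{ad}$. The hypotheses give
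\[
\tilde J(\Pi z)\le\tilde J(z)+\Lambda\|z-\Pi z\|_1 .
\]
Hence $u^*$ minimizes the right-hand side over all of $U$. Its last term is convex and continuous, so the sum rule provides a subgradient $\nu^*$ of that term at $u^*$ with $-\nabla f(u^*)-\nu^*\in\partial g(u^*)$. Such a subgradient satisfies $|\nu^*|\le\Lambda$ and $\nu^*u^*=|\nu^*|$ a.e.

The displayed inequality also gives
\[
J(\Pi z)-J^*\le\Err(z)-D_f(z)+D_f(\Pi z).
\]
Since $\|u-\Pi z\|\le\|u-z\|$, the term $D_f(\Pi z)$ is bounded by the right-hand side of \eqref{eq:Df}. The proof of Lemma~\ref{lem:ends}(b) then applies unchanged.
\end{proof}

\subsection{Elliptic optimal control problem}

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain with $|D|=1$. Let $y_d\in L^2(D)$ and $\alpha,\beta\ge0$. We take
\begin{equation}\label{eq:control}
f(u)=\E\Big[\tfrac12\|y(u,\xi)-y_d\|^2\Big]+\tfrac\alpha2\|u\|^2,\qquad g(u)=\beta\|u\|_1+\mathcal R(u).
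\end{equation}
The state $y\in H_0^1(D)$ solves $-\nabla\cdot(a(\cdot,\xi)\nabla y)=u$, where $a$ is measurable and $0<a_{\min}\le a\le a_{\max}$. The functional $\mathcal R$ is proper, lower semicontinuous and convex, with $\mathcal R(\Pi u)\le\mathcal R(u)$. The choice $\mathcal R=0$ is the model problem of \cite{DSWY}, whose constrained proximal map is explicit. Multiples of the Dirichlet energy or of the total variation are also allowed. For $\beta=0$ and $\mathcal R$ a multiple of the Dirichlet energy, each proximal step of Algorithm~\ref{alg} is one linear reaction--diffusion equation.

We have $\nabla F(u,\xi)=\alpha u+\eta$, where the adjoint state $\eta\in H_0^1(D)$ solves $-\nabla\cdot(a\nabla\eta)=y-y_d$. With the Poincar\'e constant $C_P$, energy estimates give $L=\alpha+C_P^4/a_{\min}^2$ and $\|y\|\le C_P^2/a_{\min}$ on $U_{ad}$. Since $d\le3$, the weak maximum principle \cite[Theorem~8.16]{GT} gives $\|\eta\|_\infty\le C_S\|y-y_d\|$, with $C_S$ depending only on $D$ and the bounds on $a$. Put
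\[
Q=C_S\big(C_P^2/a_{\min}+\|y_d\|\big),\qquad\Lambda=\alpha+Q,\qquad\varrho=2Q .
\]
On $U_{ad}$ we then have $\|\nabla f(u)\|_\infty\le\Lambda$ and $\|\nabla F(u,\xi)-\nabla f(u)\|\le\varrho$ almost surely. Condition \eqref{eq:trunc} holds with $\Lambda_g=0$.

\begin{theorem}\label{thm:pde}
For problem \eqref{eq:control} under the conditions above, let $0<\epsilon\le M=\max\{L,\Lambda\}$. Run Algorithm~\ref{alg} with \eqref{eq:schedule} and $r=1+\lceil\log_2\log_2(2M/\epsilon)\rceil$. It takes $K\le98\sqrt{M/\epsilon}$ proximal steps and at most $2K+84Q^2/\epsilon^2$ samples. There is an absolute constant $C$ such that the feasible control $\Pi\hat z$ satisfies
\[
\mathrm{Prob}\big\{J(\Pi\hat z)-J^*>C\tau\epsilon\big\}\le e^{-\tau}\qquad\text{for all }\tau\ge1 .
\]
These bounds include $\alpha=0$ and do not depend on $\beta$ or $\mathcal R$.
\end{theorem}

\begin{proof}
The counts follow from Lemma~\ref{lem:multiplier} and Theorem~\ref{thm:upper}. We use Pinelis' inequality \cite[Theorem~3.5]{Pin}: a martingale $V$ in a separable Hilbert space, started at zero and with $n$ increments of norm at most $b$, satisfies
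\[
\mathrm{Prob}\{\|V_n\|\ge x\}\le2\exp\big(-x^2/(2nb^2)\big).
\]
Write $|\!|\!|\cdot|\!|\!|=(\E|\cdot|^\tau)^{1/\tau}$, and let $C$ denote absolute constants.

In stage $j$, each $\zeta_k$ is a sum of $m$ increments of norm at most $\varrho/m$. Hence
\[
|\!|\!|\,\|\zeta_k\|^2\,|\!|\!|\le C\tau\varrho^2/m\le C\tau\rho\mu_j .
\]
The sum $\sum_k\ip{\zeta_k}{v_k-u^*}$ has $Tm$ increments of size at most $2\varrho/m$. After division by $\theta_T\ge T$, its norm is at most
\[
C\sqrt{\tau\varrho^2/(mT)}\le C\sqrt{\tau\rho\mu_j/T}\le C\sqrt\tau\,\mu_j .
\]
Thus $|\!|\!|\mathcal N_j|\!|\!|\le C\tau\mu_j$. In the same way, Lemma~\ref{lem:ends}(a) bounds the norm of the initial potential by $C\tau M$.

The recursion \eqref{eq:contraction} holds pathwise, so Minkowski's inequality gives $|\!|\!|\cP_\epsilon(\hat u,\hat z)|\!|\!|\le C\tau\epsilon$ for the final pair. By Lemma~\ref{lem:multiplier}, the same bound holds for $J(\Pi\hat z)-J^*$. Markov's inequality for the $\tau$th moment completes the proof.
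\end{proof}

\section{Conclusions}\label{sec:conclusions}

For box constraints with a bounded multiplier, the $1/K$ rate of ADMM is a limitation of the scalar penalty. When weighted proximal maps are available, a penalty inversely proportional to the current slack, updated $O(\log\log K)$ times, gives the rate $1/K^2$ without strong convexity and independently of the dimension. In the proximal oracle model on $L^2(0,1)$, this rate, the number of updates, and the dependence on the integrability of the multiplier are all optimal in order. We have not optimized the constants or tested the method numerically. Choosing its parameters without prior bounds on $L$, $\Lambda$ and $\varrho$, and treating admissible sets other than boxes, are left open.

\end{document}
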